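\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Is a Completely Controllable and Observable Positive Real Descriptor System Port-Hamiltonian? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chu and Mehrmann proved that a regular, completely controllable, completely observable and positive real descriptor system is port-Hamiltonian if and only if its feedthrough matrix satisfies $D+D^T\geq 0$. We give a short, self-contained proof that needs no condensed form and no information on the index. The substitution $s=i\omega+1/z$ and the classical positive real lemma provide a storage function. The matrix $Q$ of the port-Hamiltonian form is then the Lagrange multiplier for minimizing the dissipation at a fixed state. The same tools give a port-Hamiltonian realization of such a system when $D+D^T\not\geq 0$.
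\end{abstract}

\noindent{\bf Keywords} Descriptor system, port-Hamiltonian system, positive real lemma, Lagrange multiplier.

\noindent{\bf AMS} 93B05, 93B15, 34A09, 15A39

\section{Introduction}\label{S1}
This paper concerns the passage from a positive real descriptor system to a port-Hamiltonian one. We begin with the setting, which is that of Chu and Mehrmann \cite{ChuM24}.

We work with linear time-invariant \emph{descriptor systems}
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
where $E,A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$ and $D\in\R^{m\times m}$. The matrix $E$ may be singular, but the system is always assumed to be \emph{regular}: $\det(sE-A)$ is not the zero polynomial. Its \emph{transfer function} is
\[
\cT(s)=C(sE-A)^{-1}B+D,
\]
and any descriptor system with the same transfer function is a \emph{realization} of \eqref{sys}. The notation $M\geq0$ means that $M$ is symmetric (Hermitian, if complex) and positive semidefinite, and $\C_+$ is the open right half-plane.

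\begin{definition}
A square rational matrix function $\cT$ is \emph{positive real} if it has no poles in $\C_+$ and $\cT(s)+\cT(s)^H\geq0$ on $\C_+$. A system is positive real if its transfer function is.
\end{definition}

\begin{definition}
System \eqref{sys} is \emph{port-Hamiltonian (pH)} if there are real matrices $Q,J,R,G,P$ with
\begin{equation}\label{ph1}
A=(J-R)Q,\qquad B=G-P,\qquad C=(G+P)^TQ,\qquad J=-J^T,
\end{equation}
such that, for $S=\frac12(D+D^T)$,
\begin{equation}\label{ph2}
E^TQ=Q^TE\geq0,\qquad
\begin{bmatrix}Q^TRQ&Q^TP\\P^TQ&S\end{bmatrix}\geq0 .
\end{equation}
Its \emph{Hamiltonian} is $\frac12x^TE^TQx$.
\end{definition}

Every pH system is positive real, while the converse fails, see \cite{CheGH}. This leads to the two problems treated in \cite{ChuM24}.

\medskip
\textbf{Problem 1.} Decide whether a given positive real system \eqref{sys} is itself pH.

\textbf{Problem 2.} Find a pH realization of a given positive real system \eqref{sys}.
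\medskip

For completely controllable and completely observable systems, the main theorem of \cite{ChuM24} (Theorem~13 there) answers Problem~1 by the condition $D+D^T\geq0$. Its proof, the only one we know of, uses the fact that the index is at most two and constructs two condensed forms. It then splits off the pole of $\cT$ at infinity, applies the classical positive real lemma to the proper part, and determines the remaining blocks of $Q$ by congruences of matrices with up to $6\times6$ blocks.

Of these ingredients we keep only the classical positive real lemma. One change of variable makes it applicable to the whole system and gives a storage function $\frac12x^TXx$. For each fixed state $x$ we then minimize the dissipation subject to the system equation. The Lagrange multiplier of this problem is $Qx$, and completing a square finishes the proof.

Section~\ref{S2} reviews earlier work and proves the two known facts that we use. The new proof is in Section~\ref{S3}. Section~\ref{S4}, which is not needed for the main theorem, treats Problem~2, and Section~\ref{S5} concludes.

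\section{Preliminaries}\label{S2}

\begin{definition}
System \eqref{sys} is \emph{completely controllable}, respectively \emph{completely observable}, if
\[
\rank\begin{bmatrix}\alpha E-\beta A&B\end{bmatrix}=n,
\qquad\text{respectively}\qquad
\rank\begin{bmatrix}\alpha E-\beta A\\C\end{bmatrix}=n,
\]
for all $(\alpha,\beta)\in\C^2\setminus\{(0,0)\}$.
\end{definition}

For $Q\in\R^{n\times n}$ define the quadratic form
\begin{equation}\label{phi}
\begin{aligned}
\varphi_Q(x,u)&=u^T(Cx+Du)-(Qx)^T(Ax+Bu)\\
&=\frac12\begin{bmatrix}x\\u\end{bmatrix}^T
\begin{bmatrix}-A^TQ-Q^TA&C^T-Q^TB\\C-B^TQ&D+D^T\end{bmatrix}
\begin{bmatrix}x\\u\end{bmatrix}.
\end{aligned}
\end{equation}
The \emph{Kalman--Yakubovich--Popov (KYP) inequality} asks for a matrix $Q$ with
\begin{equation}\label{kyp}
E^TQ=Q^TE\geq0,\qquad \varphi_Q(x,u)\geq0\quad\text{for all }x\in\R^n,\ u\in\R^m.
\end{equation}

Freund and Jarre \cite{FreJ04} showed that \eqref{kyp} implies positive realness. They proved the converse for minimal realizations with $D+D^T\geq M_0+M_0^T$, where $M_0$ is the constant term of $\cT$ at infinity. Other authors avoid conditions on $D$ by weakening \eqref{kyp}. Masubuchi \cite{Mas06} and Chu and Tan \cite{ChuT08} replace $Qx$ in \eqref{phi} by $Qx+Wu$ with $E^TW=0$. Camlibel and Frasca \cite{CamF09} and Reis, Rendel and Voigt \cite{ReiRV15,ReiV15} require the inequality only on a subspace determined by the system equation. None of these results is used below.

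The first fact that we do use is the positive real lemma for standard state-space systems \cite{AndV73,Wil72}. It is often stated for real minimal systems only, so we include the argument of Willems \cite{Wil72}, based on the required supply, in the form needed here.

\begin{theorem}\label{prl}
Let $A_0,B_0,C_0,D_0$ be complex matrices such that $\rank\begin{bmatrix}zI-A_0&B_0\end{bmatrix}=n$ for all $z\in\C$ and $\cT_0(z)=C_0(zI-A_0)^{-1}B_0+D_0$ is positive real. Then there is a Hermitian matrix $X_0\geq0$ with
\[
\re\, w^HX_0(A_0w+B_0u)\leq\re\, u^H(C_0w+D_0u)\quad\text{for all }w\in\C^n,\ u\in\C^m.
\]
\end{theorem}

\begin{proof}
Let $\cU$ be the space of piecewise continuous inputs $u:\R\to\C^m$ with compact support in $(-\infty,0]$. For $u\in\cU$ solve $\dot w=A_0w+B_0u$, $y=C_0w+D_0u$ from rest, and put $q(u)=\re\int u^Hy\,dt$. Since $\cT_0$ has no poles in $\C_+$, the output grows at most polynomially. With $\hat u$ the two-sided Laplace transform and $\sigma>0$, Plancherel's formula gives
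\[
\re\int_\R e^{-2\sigma t}u^Hy\,dt
=\frac1{2\pi}\int_\R\re\,(\hat u^H\cT_0\hat u)(\sigma+i\nu)\,d\nu\geq0 .
\]
Letting $\sigma\to0$ shows that the Hermitian form $q$ is nonnegative.

By controllability, the linear map $u\mapsto w(0)$ is onto $\C^n$. Put $V(w_0)=\inf\{q(u):w(0)=w_0\}$. Then $\sqrt V$ is a quotient of the seminorm $\sqrt q$ and inherits the parallelogram law, so $V(w_0)=\frac12w_0^HX_0w_0$ with $X_0\geq0$. Continuing an input that reaches $w_0$ by a constant $u_0$ on $(0,h]$, and shifting time, we get
\[
V(w(h))\leq V(w_0)+\re\int_0^hu_0^Hy\,dt .
\]
Subtract $V(w_0)$, divide by $h$ and let $h\to0$.
\end{proof}

The second fact links \eqref{kyp} to the pH form, see \cite[Theorem~10]{ChuM24}. The proof follows Cherifi, Gernandt and Hinsen \cite{CheGH}, who give the kernel argument for nonsingular $E$.

\begin{lemma}\label{kypph}
(a) If \eqref{sys} is pH, then its matrix $Q$ solves \eqref{kyp}.

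(b) If \eqref{sys} is completely observable and $Q$ solves \eqref{kyp}, then $Q$ is nonsingular and \eqref{sys} is pH with this $Q$.
\end{lemma}

\begin{proof}
Inserting \eqref{ph1} in \eqref{phi} gives
\begin{equation}\label{phiph}
\varphi_Q(x,u)=x^TQ^TRQx+2x^TQ^TPu+u^TSu,
\end{equation}
which proves (a).

For (b), let $Qx=0$. Then $\varphi_Q(x,0)=0$, so $(x,0)$ lies in the kernel of the semidefinite matrix in \eqref{phi}. This means $Q^TAx=0$ and $Cx=0$. Also $Q^TEx=E^TQx=0$. Thus $C$ vanishes on $\ker Q$, and $E$ and $A$ map $\ker Q$ into $\ker Q^T$, which has the same dimension. If this dimension were positive, the determinant of the restricted pencil $\alpha E-\beta A$ would have a complex zero $(\alpha,\beta)\neq(0,0)$, contradicting complete observability. Hence $Q$ is nonsingular.

Let $J$ and $-R$ be the skew-symmetric and symmetric parts of $AQ^{-1}$, and put $G=\frac12(Q^{-T}C^T+B)$ and $P=\frac12(Q^{-T}C^T-B)$. Then \eqref{ph1} holds, and \eqref{ph2} follows from \eqref{kyp} and \eqref{phiph}.
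\end{proof}

\section{Solution of Problem 1}\label{S3}

The proof consists of two lemmas. The first provides a storage function $\frac12x^TXx$. In it, the vector $v$ plays the role of $\dot x$.

\begin{lemma}\label{storage}
Let \eqref{sys} be completely controllable and positive real. Then there is a real symmetric matrix $X\geq0$ such that, for real vectors $v,x,u$,
\begin{equation}\label{diss}
Ev=Ax+Bu\quad\Longrightarrow\quad v^TXx\leq u^T(Cx+Du).
\end{equation}
\end{lemma}

\begin{proof}
By regularity there is $\omega\in\R$ for which $F=A-i\omega E$ is nonsingular. Put
\[
A_0=F^{-1}E,\qquad B_0=-F^{-1}B,\qquad C_0=CA_0,\qquad D_0=CB_0+D .
\]
Then
\[
\begin{bmatrix}zI-A_0&B_0\end{bmatrix}=-F^{-1}\begin{bmatrix}(1+i\omega z)E-zA&B\end{bmatrix}
\]
has rank $n$ for every $z\in\C$. The same identity gives
\[
\cT_0(z)=zC(zI-A_0)^{-1}B_0+D=\cT(i\omega+1/z).
\]
This function is positive real, because $z\mapsto i\omega+1/z$ maps $\C_+$ to itself. Take $X_0$ from Theorem~\ref{prl} and let $X\geq0$ be its entrywise real part.

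Let $v,x,u$ be real with $Ev=Ax+Bu$, and put $w=v-i\omega x$. Then $Ew=Fx+Bu$, so $A_0w+B_0u=x$ and $C_0w+D_0u=Cx+Du$. Since $x^TX_0x$ is real,
\[
v^TXx=\re\,w^HX_0x\leq u^T(Cx+Du).\qedhere
\]
\end{proof}

The second lemma removes the constraint $Ev=Ax+Bu$. It makes no assumption on the sign of $D+D^T$.

\begin{lemma}\label{multiplier}
Let $\rank\begin{bmatrix}E&B\end{bmatrix}=n$ and let $X\in\R^{n\times n}$ satisfy \eqref{diss}. Then there are $Q\in\R^{n\times n}$ and $K\in\R^{m\times n}$ such that $E^TQ=X$ and
\begin{equation}\label{square}
\varphi_Q(x,u)\geq(u-Kx)^TD(u-Kx)\quad\text{for all }x\in\R^n,\ u\in\R^m.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and consider the following problem in the variables $(v,u)$:
\[
\text{minimize}\quad u^T(Cx+Du)-v^TXx\quad\text{subject to}\quad Ev=Ax+Bu .
\]
The feasible set is nonempty by the rank condition, and the objective is nonnegative on it by \eqref{diss}. A polynomial of degree at most two that is bounded below on an affine space attains its minimum there. The constraints are linear, so a minimizer $(v,u)$ has a Lagrange multiplier $\lambda\in\R^n$:
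\[
Ev=Ax+Bu,\qquad E^T\lambda=Xx,\qquad B^T\lambda=Cx+(D+D^T)u .
\]
Let $x$ run through the unit vectors, and collect the vectors $v,u,\lambda$ as the columns of matrices $L,K,Q$. Then
\begin{equation}\label{kkt}
EL=A+BK,\qquad E^TQ=X,\qquad B^TQ=C+(D+D^T)K .
\end{equation}
The third equation says that $u\mapsto\varphi_Q(x,u)$ is stationary at $u=Kx$, for every $x$. Its quadratic part is $u^TDu$, so
\[
\varphi_Q(x,u)=\varphi_Q(x,Kx)+(u-Kx)^TD(u-Kx).
\]
By the first two equations, and by \eqref{diss} with $v=Lx$ and $u=Kx$,
\[
\varphi_Q(x,Kx)=(Kx)^T(Cx+DKx)-(Lx)^TXx\geq0 .\qedhere
\]
\end{proof}

The theorem of Chu and Mehrmann follows at once.

\begin{theorem}[{\cite[Theorem 13]{ChuM24}}]\label{main}
A regular system \eqref{sys} that is completely controllable, completely observable and positive real is port-Hamiltonian if and only if $D+D^T\geq0$.
\end{theorem}

\begin{proof}
If the system is pH, then $D+D^T=2S\geq0$ by \eqref{ph2}. Conversely, let $D+D^T\geq0$ and take $X$ from Lemma~\ref{storage}. Complete controllability with $(\alpha,\beta)=(1,0)$ gives $\rank\begin{bmatrix}E&B\end{bmatrix}=n$, so Lemma~\ref{multiplier} yields $Q$ with $E^TQ=X\geq0$ and $\varphi_Q\geq0$. By Lemma~\ref{kypph}(b), the system is pH.
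\end{proof}

Observability entered only in the last sentence. Since $\varphi_Q(0,u)=u^TDu$, we also obtain the following statement, which removes the observability assumption from the existence part of \cite[Corollary~14]{ChuM24}.

\begin{corollary}\label{cor}
Let \eqref{sys} be regular, completely controllable and positive real. Then \eqref{kyp} is solvable if and only if $D+D^T\geq0$. In that case $E^TQ$ can be prescribed to be any $X\geq0$ that satisfies \eqref{diss}.
\end{corollary}

\begin{remark}
Inequalities of the type \eqref{diss} are known from \cite{CamF09,ReiV15}, and inverting the frequency variable is a standard way to move the point at infinity of a descriptor system. Lemma~\ref{storage} only uses this device as a quick route to \eqref{diss}. Removing a linear constraint by a multiplier is the idea behind Finsler's lemma and the projection lemma. The nonstrict form of the latter, see \cite{Hel95,CavF19}, suggested Lemma~\ref{multiplier}. What matters here is that $x$ is frozen before minimizing. The multiplier then depends on $x$ alone, so the term $Wu$ of \cite{ChuT08,Mas06} never appears.
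\end{remark}

\begin{example}\label{ex}
For $d\in\R$ let
\[
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1-d&1\end{bmatrix},\quad D=d .
\]
This system has index two, is completely controllable and completely observable, and has $\cT(s)=s+1$. The constraint in \eqref{diss} reads $v_1=x_2$, $u=x_1$, and \eqref{diss} holds with $X=E$. A solution of \eqref{kkt} is
\[
L=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}1&0\end{bmatrix},\qquad
Q=\begin{bmatrix}1&0\\1+d&1\end{bmatrix},
\]
and $\varphi_Q(x,u)=x_1^2+d(u-x_1)^2$. The system is pH exactly when $d\geq0$, whereas the sufficient condition of \cite{FreJ04} requires $d\geq1$.
\end{example}

\section{Port-Hamiltonian realizations when $D+D^T\not\geq0$}\label{S4}

To solve Problem~2, Chu and Mehrmann subtract from the output a term $W^T(Ax+Bu)$ with $E^TW=0$, which vanishes along solutions \cite[Lemma~15 and Theorem~16]{ChuM24}. They construct $W$ from further condensed forms. With the lemmas of Section~\ref{S3} we can instead give $W$ by a formula.

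Let \eqref{sys} be completely controllable and let the columns of $Z$ be a basis of $\ker E^T$. Then $Z^TB$ has full row rank. Put $Y=(Z^TB)^+Z^T$, where $^+$ is the Moore--Penrose inverse, and put $Y=0$ if $E$ is nonsingular. Then $\ker Y=\im E$, and $\Pi=YB$ is an orthogonal projector with $\Pi Y=Y$. Write $\Pi'=I-\Pi$ and define, for $\tau>0$,
\[
W^T=(D+\Pi'D^T-\tau I)Y,\qquad \hat C=C-W^TA,\qquad \hat D=D-W^TB .
\]

\begin{theorem}\label{real}
Let \eqref{sys} be regular, completely controllable, completely observable and positive real. For all sufficiently large $\tau$, the system $(E,A,B,\hat C,\hat D)$ is a completely controllable and completely observable pH realization of \eqref{sys}.
\end{theorem}

\begin{proof}
Since $W^TE=0$, we have for real or complex $x,u$
\begin{equation}\label{same}
Ax+Bu\in\im E\quad\Longrightarrow\quad \hat Cx+\hat Du=Cx+Du .
\end{equation}
Hence the transfer function is unchanged. Complete controllability is not affected, so by Theorem~\ref{main} it remains to prove $\hat D+\hat D^T\geq0$ and complete observability. Take $X$ and $Q$ for the original system from Lemmas~\ref{storage} and~\ref{multiplier}.

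From $\hat D=D\Pi'-\Pi'D^T\Pi+\tau\Pi$ we get
\begin{equation}\label{Dhat}
u^T\hat Du=(\Pi'u)^TD(\Pi'u)+\tau\|\Pi u\|^2 .
\end{equation}
As $B\Pi'u\in\ker Y=\im E$, the first term is nonnegative by \eqref{diss} with $x=0$. Thus $\hat D+\hat D^T\geq0$.

If $Ax=sEx$ for some $s\in\C$, then $\hat Cx=Cx$ by \eqref{same}. This gives the observability condition for $\beta\neq0$. For $\beta=0$, associate with each real $x\in\ker E$ the input $u=-YAx$. Then $\Pi u=u$ and $Y(Ax+Bu)=0$, so $Ax+Bu\in\im E$. Since $Xx=Q^TEx=0$, it follows from \eqref{diss} that $p(x)=u^T(Cx+Du)$ is a nonnegative quadratic form on $\ker E$. It does not depend on $\tau$ and vanishes whenever $u=0$. It is therefore a quadratic form in $u$, and $p(x)\leq c\|u\|^2$ for some constant $c\geq0$.

Now let $\tau>c$, $Ex=0$ and $\hat Cx=0$. By \eqref{same} and \eqref{Dhat}, $p(x)=\tau\|u\|^2$, which forces $u=0$. Then $Cx=0$ by \eqref{same}, and $x=0$ by complete observability of \eqref{sys}.
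\end{proof}

Every regular descriptor system has a regular, completely controllable and completely observable realization \cite{Dai89}. Applying Theorem~\ref{real} to it solves Problem~2 for any regular positive real system.

\begin{example}
In Example~\ref{ex} we have $Y=\begin{bmatrix}0&1\end{bmatrix}$ and $\Pi=1$, so $\hat C=\begin{bmatrix}1-\tau&1\end{bmatrix}$ and $\hat D=\tau$. The construction replaces $d$ by $\tau$, and every $\tau>0$ gives a pH realization.
\end{example}

\section{Concluding Remarks}\label{S5}
For regular, completely controllable, completely observable and positive real descriptor systems, the criterion $D+D^T\geq0$ follows from the classical positive real lemma and the Lagrange multiplier rule. Each hypothesis has a visible role. Positive realness and controllability give the storage function and the multiplier, the sign of $D+D^T$ makes the right-hand side of \eqref{square} nonnegative, and observability makes $Q$ nonsingular. Once $X$ is known, $Q$ is obtained from the linear equations \eqref{kkt}. The orthogonal condensed forms of \cite{ChuM24} also serve numerical purposes, and we make no claim about the numerical stability of the formulas given here.

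\end{document}
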